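# Feedback scaling factors in a splitting method for systems of monotone inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which functions of the current iterate can serve as scaling factors in Dong's splitting method for systems of monotone inclusions in real Hilbert spaces, if the factors are never frozen and their changes are not forced to be summable. The factors are kept between two positive constants, and the dual parameter obeys a uniform version of Dong's condition. Call a scaling law *local* if every nonconstant factor belongs to a one-dimensional block and depends only on the primal–dual pair of that block. With a self-tuning relaxation parameter, every Lipschitz local law gives weak convergence on every solvable system. For separable systems and a fixed dual parameter, so does every local law of locally bounded variation, which includes switching with the active set. Conversely, every nonlocal Lipschitz law of the primal iterate fails on some convex program with one extra block of constant factor. It fails from an open set of starting points, whatever the relaxation parameters. For the diagonally scaled Douglas–Rachford method, the same classification holds for Lipschitz laws of the whole primal–dual pair.

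*Keywords:* Monotone inclusion; Splitting methods; Scaling factor; Feedback law; Weak convergence

## 1. Introduction

Let $\mathcal H_1,\dots,\mathcal H_n$ be nonzero real Hilbert spaces with product $\mathcal H$, and let $\mathcal G$ be a real Hilbert space. We study the system

$$0\in \bar A(x)+A(x)+Q^*u,\qquad Qx=q. \tag{1}$$

Here $\bar A$ and $A=A_1\times\dots\times A_n$ are maximal monotone on $\mathcal H$, the operator $Qx=\sum_iQ_ix_i$ is bounded and linear, and $q\in\mathcal G$. We call (1) *separable* if also $\bar A=\bar A_1\times\dots\times\bar A_n$.

Dong [4] extended the Douglas–Rachford method (DR method) of Lions and Mercier [9] to the inclusions

$$0\in\bar A_i(x_i)+A_i(x_i)+Q_i^*B\Big(\sum_jQ_jx_j-q\Big),\qquad i=1,\dots,n.$$

These form a separable system (1) once we add a block $\mathcal H_{n+1}=\mathcal G$ with $\bar A_{n+1}=B$, $A_{n+1}=0$ and $Q_{n+1}=-I$.

Dong's method has one scaling factor per block, and its convergence theory treats constant factors. In the last experiment of [4], however, every block is a real variable, $A_i=f_i'$, and the factor is reset to $f_i''(x_i^k)$ at each iteration. Convergence is justified there by the option of freezing the factors after finitely many steps. The standard theory of variable factors imposes a milder form of freezing, namely summable changes [2,8,10,15].

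This suggests a question: *which feedback laws need no such safeguard?* It turns out to matter that the blocks in that experiment are one-dimensional and that each factor reads only its own block. We call such laws local. For factors in a compact subset of $(0,\infty)$, and under Assumption 1 below, we prove the following.

1. A locally Lipschitz local law gives weak convergence from every starting point, if the relaxation parameter is tuned by the explicit rule (8). For separable systems and a fixed dual parameter, the law may have jumps: locally bounded variation suffices (Theorem 1).
2. For a Lipschitz local law, a constant relaxation parameter suffices if it is below an explicit bound that depends on the initial distance to a solution (Theorem 2).
3. If a Lipschitz law of the primal iterate is not local, then no choice of relaxation parameters makes it converge on all systems. The counterexample is a convex program with one extra block of constant factor. For the DR method, the law may depend on the whole primal–dual pair (Theorem 3).

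To our knowledge, neither this classification nor the convergence theorem for laws with jumps was known. Section 7 compares them with earlier work.

## 2. Preliminaries

In this section, we fix notation and collect four elementary facts.

We write $J_A=(I+A)^{-1}$, and $N_{\mathcal C}$ denotes the normal cone operator of $\mathcal C$. A *state* is a triple $z=(x,a,u)$ with $a\in A(x)$ and $u\in\mathcal G$. The solution set $Z$ consists of the states with $-a-Q^*u\in\bar A(x)$ and $Qx=q$.

By Minty's theorem [3], the graph of $A$ is parametrized by $s=x+a$, through the nonexpansive maps $x=J_A(s)$ and $a=s-J_A(s)$. If $\mathcal H_i=\mathbb R$, then $x_i$ and $a_i$ are nondecreasing functions of $s_i$. The distance between states is

$$\delta(z,z')=\big(\|s-s'\|^2+\|u-u'\|^2\big)^{1/2}.$$

**Lemma 1.** *The characteristic operator*

$$T(x,a,u)=\big(\bar A(x)+a+Q^*u,\ \ A^{-1}(a)-x,\ \ q-Qx\big)$$

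*has zero set $Z$, and its graph is sequentially closed in the weak–strong topology.*

**Proof.** As in [4, Lemma 1], $T$ is the sum of a maximal monotone operator, a bounded skew operator and a constant. It is therefore maximal monotone, and such operators have the stated closedness property [3]. □

Throughout, $\kappa\ge1$ and $p\in\{0,1\}$ are fixed.

**Lemma 2.** *If $\alpha\in[1/\kappa,\kappa]$ and $\langle X,Y\rangle\ge0$, then*

$$\kappa^{-2}\|X+Y\|^2\le\alpha^{-p}\|\alpha X+Y\|^2\le\kappa^2\|X+Y\|^2. \tag{2}$$

**Proof.** Expand the squares. The coefficients $\alpha^{2-p},\alpha^{1-p},\alpha^{-p}$ lie in $[\kappa^{-2},\kappa^2]$. □

**Lemma 3.** *Let $M$ be monotone, and let $D$ be self-adjoint with $\kappa^{-1}I\preceq D\preceq\kappa I$. If $Dd-w\in M(x-d)$ and $e-w\in M(x-e)$, then $\|e\|\le2\kappa\|d\|$ and $\|d\|\le2\kappa^2\|e\|$. If the space is $\mathbb R$, then $d$ and $e$ have the same sign.*

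**Proof.** Monotonicity gives $\langle e-d,Dd-e\rangle\ge0$, that is, $\|e\|^2+\langle d,Dd\rangle\le\langle e,(I+D)d\rangle$. All claims follow. □

The next lemma will control jumps.

**Lemma 4.** *Let $V:\mathbb R\to[0,v]$ be nondecreasing. Let $\{t_k\}$ and $\{y_k\}$ be real sequences such that $t_{k+1}-t_k$ has the sign of $y_k$. Then*

$$\sum_k|V(t_{k+1})-V(t_k)|\,|y_k|\le v\Big(|y_0|+\sum_k|y_{k+1}-y_k|\Big).$$

**Proof.** For $b\in[0,v]$, let $k_1<k_2<\cdots$ be the indices $k$ at which exactly one of $V(t_k)$ and $V(t_{k+1})$ exceeds $b$. Upward and downward crossings alternate, so the numbers $y_{k_j}$ alternate in sign. Hence $|y_{k_{j+1}}|\le|y_{k_{j+1}}-y_{k_j}|$, and

$$\sum_j|y_{k_j}|\le|y_0|+\sum_k|y_{k+1}-y_k|.$$

Integrate this inequality over $b\in[0,v]$. □

## 3. Main results

In this section, we describe the method with feedback and its relaxation rule.

**Definition 1.** A *law* is a family of functions $\psi_i:\mathcal H\times\mathcal H\to[1/\kappa,\kappa]$, $i=1,\dots,n$. It is *local* if, for every nonconstant $\psi_i$, we have $\mathcal H_i=\mathbb R$ and $\psi_i(x,a)$ depends only on $(x_i,a_i)$.

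For a local law, $S$ denotes the set of indices of the nonconstant factors. For $i\in S$, we restrict $\psi_i$ to the graph of $A_i$ and write it as $\psi_i(s_i)$. The regularity hypotheses in Section 4 refer to this function of one variable. It is Lipschitz whenever $\psi_i$ is Lipschitz in $(x_i,a_i)$.

**Algorithm 1.** Splitting with feedback

Step 0. Choose a state $z^0$. Set $k:=0$.

Step 1. Put $\alpha_i^k=\psi_i(x^k,a^k)$ and $D_k=\operatorname{diag}(\alpha_i^kI)$. Choose $\beta_k>0$ and compute

$$\bar u^k=u^k+(Qx^k-q)/\beta_k, \tag{3}$$

$$(D_k+\bar A)(\bar x^k)\ni D_kx^k-a^k-Q^*\bar u^k. \tag{4}$$

Put $d^k=x^k-\bar x^k$ and $r^k=q-Q\bar x^k$. If both vanish, stop. Otherwise, choose $\theta_k\in(0,2)$ and put

$$\phi_k=\langle d^k,D_kd^k\rangle+\langle r^k,u^k-\bar u^k\rangle,\quad \varphi_k=\langle d^k,D_k^pd^k\rangle+\|r^k\|^2,\quad \gamma_k=\theta_k\phi_k/\varphi_k. \tag{5}$$

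Step 2. Find $x^{k+1}$, $a^{k+1}\in A(x^{k+1})$ and $u^{k+1}$ from

$$D_kx^{k+1}+a^{k+1}=D_kx^k+a^k-\gamma_kD_k^pd^k,\qquad u^{k+1}=u^k-\gamma_kr^k. \tag{6}$$

Set $k:=k+1$ and return to Step 1.

For $p=0$ and separable systems, this is Dong's method [4, Algorithms 1 and 4]. For $p=1$ and $\mathcal G=\{0\}$, we have $\gamma_k=\theta_k$, and it is the relaxed DR method with diagonal scaling. If the algorithm stops, then $z^k\in Z$, so we consider only infinite runs.

**Assumption 1.** The set $Z$ is nonempty. The $\beta_k$ lie in a compact subset of $(0,\infty)$, and for some $\eta\in(0,1)$ and all $k$,

$$\sum_i\|Q_i\|^2/\alpha_i^k\le4\eta^2\beta_k. \tag{7}$$

This is a uniform version of [4, (13)]. We do not need the conditions $Q_i\ne0$ and $\operatorname{dom}\bar A_i\subseteq\operatorname{dom}A_i$ of [4].

For a local law and $i\in S$, let $\omega_i^k$ be the oscillation (supremum minus infimum) of $\psi_i$ on the closed interval between $s_i^k$ and $s_i^{k+1}$. If $\psi_i$ is monotone, this is simply $|\alpha_i^{k+1}-\alpha_i^k|$. Given any $\theta\in(0,2)$ and $c>0$, the *self-tuning rule* starts from $\sigma_0=1$ and sets

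$$\theta_k=\frac{\theta}{\sigma_k^2},\qquad \mu_k=\frac{1}{\sqrt{\varphi_k}}\sum_{i\in S}\omega_i^k|d_i^k|,\qquad \sigma_{k+1}=\sigma_k+c\mu_k. \tag{8}$$

The rule never alters a factor and uses no information about the solution. For constant laws it gives $\theta_k\equiv\theta$.

## 4. Weak convergence

In this section, we prove convergence for local laws under Assumption 1. The letter $C$ and the symbol $\asymp$ involve positive constants independent of $k$.

We use a residual that does not depend on the factors:

$$e(z)=x-J_{\bar A}\Big(x-a-Q^*\big[u+(Qx-q)/\beta_0\big]\Big),\qquad R(z)=\|e(z)\|+\|Qx-q\|.$$

Both maps are Lipschitz with respect to $\delta$ and vanish on $Z$. Put $R_k=R(z^k)$.

**Lemma 5.** *For any law, the following hold.*

(i) *We have $\phi_k\asymp\varphi_k\asymp R_k^2$, and hence $\gamma_k\asymp\theta_k$. The constants depend only on $\kappa$, $\eta$, the range of $\{\beta_k\}$ and an upper bound for $\|Q\|$.*

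(ii) *We have $\delta(z^{k+1},z^k)^2\le\kappa^2\gamma_k^2\varphi_k$. If $\mathcal H_i=\mathbb R$, then $s_i^{k+1}-s_i^k$ has the sign of $-d_i^k$ and modulus at most $\kappa^2\gamma_k|d_i^k|$.*

**Proof.** Omit the index $k$ and put $v=u-\bar u=(q-Qx)/\beta$. Then $r=\beta v+Qd$, so

$$\phi=\langle d,Dd\rangle+\langle Qd,v\rangle+\beta\|v\|^2.$$

By (7) and the Cauchy–Schwarz inequality, $|\langle Qd,v\rangle|\le\eta\big(\langle d,Dd\rangle+\beta\|v\|^2\big)$. Hence $\phi\asymp\|d\|^2+\|v\|^2\asymp\varphi$.

Let $e'$ be defined like $e(z)$, with $\beta$ in place of $\beta_0$. Lemma 3 gives $\|d\|\asymp\|e'\|$, and $\|e'-e(z)\|\le C\|v\|$. This proves (i).

For (ii), apply (2) to the increments of $x_i$ and $a_i$ in (6). Their inner product is nonnegative because $A_i$ is monotone. □

We now construct a Lyapunov function. With constant factors, it is a squared distance. With feedback, we integrate the differential of that squared distance along the graph of $A_i$. For a one-dimensional block this graph is a curve, so the integral is a function of the state.

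Fix $z^*\in Z$ and write $X=x-x^*$, $Y=a-a^*$. For $i\notin S$, with constant factor $\alpha_i$, put

$$E_i=\tfrac12\alpha_i^{-p}\|\alpha_iX_i+Y_i\|^2.$$

For $i\in S$, regard $X_i$ and $Y_i$ as functions of the Minty parameter, and put

$$E_i=\int_{s_i^*}^{s_i}\psi_i^{-p}\,(\psi_iX_i+Y_i)(\psi_iX_i'+Y_i')\,dt. \tag{9}$$

Finally, let $E(z;z^*)=\sum_iE_i+\frac12\|u-u^*\|^2$, and define

$$\mathcal E_k=E(z^k;z^*),\qquad\delta_k=\delta(z^k,z^*),\qquad m_k=\sum_{i\in S}\omega_i^k|s_i^{k+1}-s_i^k|.$$

**Lemma 6.** *For a Borel measurable local law, we have $\kappa^{-2}\delta(z,z^*)^2\le2E(z;z^*)\le\kappa^2\delta(z,z^*)^2$ and*

$$\mathcal E_{k+1}\le\mathcal E_k-(1-\theta_k/2)\gamma_k\phi_k+2\kappa^4\delta_km_k. \tag{10}$$

**Proof.** Dropping the index $i$, the integrand in (9) is

$$\psi^{2-p}XX'+\psi^{1-p}(XY'+YX')+\psi^{-p}YY'. \tag{11}$$

Here $X$ and $Y$ have the weak sign of $t-s^*$, and $X+Y=t-s^*$. Almost everywhere, $X',Y'\ge0$ and $X'+Y'=1$. Thus $XX'$, $XY'+YX'$ and $YY'$ share that weak sign and sum to $t-s^*$. Together with (2), this gives the two-sided bound.

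Let $F_k$ be the function obtained from $E(\cdot\,;z^*)$ by fixing all factors at their values at iteration $k$:

$$F_k(z)=\tfrac12\|D_k^{-p/2}(D_kX+Y)\|^2+\tfrac12\|u-u^*\|^2.$$

It obeys the same two-sided bound. We first repeat the argument of [4, Theorem 1] for $F_k$, omitting the index $k$. By (4) and monotonicity of $\bar A$,

$$0\le\langle X-d,\ Dd-Y-Q^*(\bar u-u^*)\rangle.$$

Since $Q(X-d)=-r$ and $\langle X,Y\rangle\ge0$, this implies

$$\langle DX+Y,d\rangle+\langle u-u^*,r\rangle\ge\phi.$$

Expanding the squares by means of (6), we obtain

$$F_k(z^{k+1})\le F_k(z^k)-\gamma_k\phi_k+\tfrac12\gamma_k^2\varphi_k=F_k(z^k)-(1-\theta_k/2)\gamma_k\phi_k.$$

In particular, $\delta_{k+1}\le\kappa^2\delta_k$.

It remains to compare the increments of $E$ and $F_k$, which differ only in the blocks $i\in S$. Between $s_i^k$ and $s_i^{k+1}$, each coefficient in (11) differs from its value at $s_i^k$ by at most $2\kappa^2\omega_i^k$. On the same interval, $|t-s_i^*|\le\kappa^2\delta_k$. The two increments therefore differ by at most $2\kappa^4\delta_km_k$. □

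**Lemma 7.** *For a Borel measurable local law, suppose that $\{z^k\}$ is bounded, $\varphi_k\to0$ and $\sum_km_k<\infty$. Then $\{z^k\}$ converges weakly to a point of $Z$.*

**Proof.** By (10), $E(z^k;z^*)$ converges for every $z^*\in Z$. Moreover,

$$(D_kd^k,d^k,r^k)\in T(\bar x^k,a^k,\bar u^k).$$

The left side tends to zero, as do $x^k-\bar x^k$ and $u^k-\bar u^k$. By Lemma 1, all weak cluster points lie in $Z$.

Let $z'$ and $z''$ be two of them. The difference $E(z;z')-E(z;z'')$ is a continuous affine function of $z$ plus continuous functions of the finitely many scalars $s_i$, $i\in S$. Its limit along $\{z^k\}$ therefore equals both $-E(z';z'')$ and $E(z'';z')$. Both numbers must vanish, so $z'=z''$. □

**Theorem 1.** *Let Assumption 1 hold, let the law be local, and let $\theta_k$ be given by (8). Suppose that one of the following holds:*

(a) *each $\psi_i$, $i\in S$, is Lipschitz on bounded intervals;*

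(b) *the system is separable, $\beta_k\equiv\beta_0$, and each $\psi_i$, $i\in S$, has bounded variation on bounded intervals.*

*Then, from every starting state, $\{z^k\}$ converges weakly to a point of $Z$.*

**Proof.** *Step 1: boundedness.* The numbers $\mu_k$ are bounded, so $\sigma_{k+1}\le C\sigma_k$. Hence

$$\theta_k\mu_k\le C\big(1/\sigma_k-1/\sigma_{k+1}\big),$$

and $\sum_k\theta_k\mu_k<\infty$. Lemma 5 and the bound $R_k\le C\delta_k$ give

$$m_k\le\kappa^2\gamma_k\mu_k\sqrt{\varphi_k}\le C\theta_k\mu_k\delta_k.$$

Thus (10) becomes

$$\mathcal E_{k+1}\le(1+C\theta_k\mu_k)\mathcal E_k-C^{-1}\theta_kR_k^2.$$

It follows that $\{z^k\}$ is bounded, $\sum_km_k<\infty$ and $\sum_k\theta_kR_k^2<\infty$.

*Step 2: the rule cannot stall.* Lemma 5 also gives

$$\delta(z^{k+1},z^k)\le C\theta_kR_k,\qquad|R_{k+1}-R_k|\le C\theta_kR_k. \tag{12}$$

Suppose that $\sum_k\theta_k<\infty$. Every $R_k$ is positive, so (12) implies $\inf_kR_k>0$ and $\sum_k\delta(z^{k+1},z^k)<\infty$. We claim that

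$$\sum_k\omega_i^k|d_i^k|<\infty\qquad(i\in S). \tag{13}$$

In case (a), this follows from $\omega_i^k\le C|s_i^{k+1}-s_i^k|$ and the boundedness of $\{d^k\}$.

In case (b), put $y_k=-e_i(z^k)$. This sequence has finite total variation because $e$ is Lipschitz. Apply Lemma 3 to the scalar operator $\bar A_i$. It shows that $y_k$ has the sign of $-d_i^k$, which is the sign of $s_i^{k+1}-s_i^k$, and that $|d_i^k|\le2\kappa^2|y_k|$. Let $V$ be the variation function of $\psi_i$ on a compact interval containing all $s_i^k$, extended by constants. Then $\omega_i^k\le|V(s_i^{k+1})-V(s_i^k)|$, and Lemma 4 proves (13).

Since $\inf_k\varphi_k>0$, (13) gives $\sum_k\mu_k<\infty$. Then $\inf_k\theta_k>0$ by (8), a contradiction. Therefore $\sum_k\theta_k=\infty$.

*Step 3: convergence.* Steps 1 and 2 give $\liminf_kR_k=0$. By (12),

$$\sum_k|R_{k+1}^2-R_k^2|\le C\sum_k\theta_kR_k^2<\infty.$$

Hence $R_k\to0$, and Lemma 7 applies. □

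**Theorem 2.** *Let Assumption 1 hold, and let the law be local, with each $\psi_i$, $i\in S$, being $L$-Lipschitz. Suppose that $\theta_k\equiv\theta>0$ and, for some $z^*\in Z$,*

$$\theta\big(1+4\kappa^8L\,\delta(z^0,z^*)\big)<2. \tag{14}$$

*Then $E(z^k;z^*)$ is nonincreasing, $\sum_k\varphi_k<\infty$, and $\{z^k\}$ converges weakly to a point of $Z$.*

**Proof.** By Lemma 5, $m_k\le L\kappa^2\gamma_k^2\varphi_k=L\kappa^2\theta\gamma_k\phi_k$. So (10) yields

$$\mathcal E_{k+1}\le\mathcal E_k-\tfrac12\gamma_k\phi_k\big(2-\theta-4\kappa^6L\theta\delta_k\big).$$

If $\mathcal E_k\le\mathcal E_0$, then $\delta_k\le\kappa^2\delta_0$, and by (14) the bracket exceeds a fixed positive number. Induction gives the monotonicity and $\sum_k\varphi_k<\infty$. Hence $\sum_km_k<\infty$, and Lemma 7 applies. □

For constant laws, (14) is the usual condition $\theta<2$.

## 5. Nonconvergence for nonlocal laws

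In this section, we show that locality is necessary. A nonlocal law lets two oscillations, with frequencies in the ratio $1:2$, amplify each other. The following lemma selects their directions.

**Lemma 8.** *Let $g_1,g_2\in\mathbb R^2\times\{0\}$, and suppose that the second entry $g_{12}$ of $g_1$ is nonzero. On $\mathbb R^3$, define*

$$\tau(\xi,\xi',\xi'')=\sum_{l=1}^2\langle g_l,\xi\rangle\,\xi'_l\,\xi''_l.$$

*Then there is an orthonormal basis $\xi^1,\xi^2,\xi^3$ with*

$$P:=\tau(\xi^1,\xi^1,\xi^2)\ne0,\qquad\tau(\xi^2,\xi^1,\xi^1)=4P.$$

**Proof.** The form ignores third coordinates, so we first work in $\mathbb R^2$. The polynomial $\tau(\xi,\xi,\xi)$ is nonzero, because its coefficient of $\xi_1^2\xi_2$ is $g_{12}$. The linear forms $\tau(\xi,\xi,\cdot)$ and $\tau(\cdot,\xi,\xi)$ differ when $\xi=(1,0)$, as evaluation at $(0,1)$ shows.

For generic $\xi$, these two forms are therefore different but take the same nonzero value at $\xi$. Hence they are linearly independent, and at some $\xi'\in\mathbb R^2$ they take the values $1$ and $4$. Normalize the orthogonal vectors $(\xi,1)$ and $(\xi',-\langle\xi,\xi'\rangle)$, and complete them to an orthonormal basis. □

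**Theorem 3.** *Let $\psi$ be a Lipschitz law that is not local.*

(a) *Suppose that $\psi$ depends only on $x$. Fix $p\in\{0,1\}$ and $\beta_k\equiv\beta>0$, and append a block $\mathbb R$ with constant factor $1$. Then there is a separable system satisfying Assumption 1, together with a nonempty open set of starting states, such that for every choice of $\theta_k\in(0,2)$ the iterates are bounded and have no weak cluster point in $Z$. If $\sum_k\theta_k=\infty$, then $\{x^k\}$ does not converge weakly. The system comes from minimizing a convex quartic polynomial under three linear equations.*

(b) *Consider the DR method, with $p=1$ and $\mathcal G=\{0\}$, and allow $\psi$ to depend on both $x$ and $a$. Append a block $\mathbb R^4$ with constant factor $1$. Then there are subdifferentials $A$ and $\bar A$, with $\bar A$ not necessarily separable, and a nonempty open set of starting states, such that $Z\ne\emptyset$ and, for every choice of $\theta_k\in(0,2)$, the iterates are bounded and have no weak cluster point in $Z$.*

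Here openness refers to the space of states with the metric $\delta$.

**Proof.** (a) *Step 1: the system.* Either some $\psi_i$ depends on another block, or some nonconstant $\psi_i$ has $\dim\mathcal H_i\ge2$. In both cases there are orthonormal vectors $b_1\in\mathcal H_i$ and $b_2\in\mathcal H_j$, possibly with $j=i$, such that $\psi_i$ is nonconstant on a line parallel to $b_2$.

Restrict $\psi_i$ and $\psi_j$ to the plane through that line with directions $b_1,b_2$. By the theorems of Rademacher and Fubini, there is a point $x^*$ of this plane at which both restrictions are differentiable and $\partial_{b_2}\psi_i\ne0$.

Let $b_3$ be a unit vector of the appended block. Put

$$M_1=\psi_i^{2-p},\qquad M_2=\psi_j^{2-p},\qquad M_3=1,\qquad M_l^*=M_l(x^*).$$

Take $\mathcal G=\mathbb R^3$. For small $\rho>0$, introduce the coordinates

$$y_l=\rho^{-1}\sqrt{M_l^*}\,\langle x-x^*,b_l\rangle\quad(l=1,2,3),\qquad v=u/\rho.$$

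Let $x^\perp$ be the component of $x-x^*$ orthogonal to $b_1,b_2,b_3$. Uniformly for bounded $y$ and $\|x^\perp\|<\rho^2$,

$$M_l^*/M_l(x)=1-\rho\langle g_l,y\rangle+o(\rho), \tag{15}$$

where $g_3=0$ and $g_1,g_2$ satisfy the hypothesis of Lemma 8.

Take the basis from that lemma and put $(\lambda_1,\lambda_2,\lambda_3)=(1,2,5)$. Let $K$ be the matrix with rows $\lambda_l(\xi^l)^T$, and let $\Phi(y)=\frac14\sum_ly_l^4$. Our problem is

$$\text{minimize}\ \ f(x):=\rho^5\Phi(y)\qquad\text{subject to}\ \ Qx-q:=\rho^3Ky=0, \tag{16}$$

with $\bar A=\nabla f$ and $A=0$. It is separable, and $Z$ is given by $y=v=0$. Since $\|Q\|=O(\rho^2)$, Assumption 1 holds for small $\rho$.

*Step 2: one iteration.* Let $(y,v)$ range over a fixed ball, and let $\|x^\perp\|<\rho^2$. Equation (4) reads $Dd=\nabla f(\bar x)+Q^*\bar u$. Thus $d$ lies in the span of the $b_l$, and $x^\perp$ never changes.

We have $\bar u=u+O(\rho^3)$. Monotonicity of $\nabla f$ gives

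$$\|d\|\le\kappa\|\nabla f(x)+Q^*\bar u\|=O(\rho^3).$$

Consequently,

$$\langle Dd,b_l\rangle=\rho^3\sqrt{M_l^*}\,\big[(K^Tv)_l+\rho y_l^3+O(\rho^2)\big].$$

Put $h=\gamma\rho^2$. By Lemma 5, $h\asymp\theta_k\rho^2$ uniformly for small $\rho$. The update (6) gives

$$y_l^+=y_l-h\,\frac{M_l^*}{M_l(x)}\big[(K^Tv)_l+\rho y_l^3+O(\rho^2)\big],\qquad v^+=v+h\big[Ky+O(\rho^2)\big].$$

Introduce $\zeta_j=\langle\xi^j,y\rangle+\mathrm iv_j$ and $\Lambda=\mathrm i\operatorname{diag}(1,2,5)$. We identify $\mathbb C^3$ with Euclidean $\mathbb R^6$, and in the rest of this proof a bar over $\zeta_j$ denotes complex conjugation. By (15),

$$\zeta^+=\zeta+h\big[\Lambda\zeta+\rho G(\zeta)+o(\rho)\big], \tag{17}$$

where

$$G_j(\zeta)=\sum_{l,m}\tau(\xi^l,\xi^m,\xi^j)\,\lambda_m\operatorname{Re}\zeta_l\operatorname{Im}\zeta_m-\langle\nabla\Phi(y),\xi^j\rangle.$$

The remainder in (17) is uniform in $\theta_k$.

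*Step 3: averaging.* Regard $\Phi$ as a function of $\zeta$, and define

$$\widehat G(\zeta)=\frac1{2\pi}\int_0^{2\pi}e^{-t\Lambda}G(e^{t\Lambda}\zeta)\,dt,\qquad\widehat\Phi(\zeta)=\frac1{2\pi}\int_0^{2\pi}\Phi(e^{t\Lambda}\zeta)\,dt.$$

The cubic part of $G$ averages to $-\nabla\widehat\Phi$. The only relations $\lambda_j=\pm\lambda_l\pm\lambda_m$ are $1=2-1$ and $2=1+1$. Hence the quadratic part averages to

$$\left(\frac{2\tau(\xi^1,\xi^2,\xi^1)-\tau(\xi^2,\xi^1,\xi^1)}{4\mathrm i}\,\bar\zeta_1\zeta_2,\ \ \frac{P}{4\mathrm i}\,\zeta_1^2,\ \ 0\right)=\frac P4\big(2\mathrm i\bar\zeta_1\zeta_2,\ -\mathrm i\zeta_1^2,\ 0\big).$$

Here we used Lemma 8 and the symmetry of $\tau$ in its last two arguments. The last vector is the gradient of $\frac P4\operatorname{Im}(\zeta_1^2\bar\zeta_2)$. Therefore

$$\widehat G=-\nabla U,\qquad U(\zeta)=\widehat\Phi(\zeta)-\frac P4\operatorname{Im}(\zeta_1^2\bar\zeta_2).$$

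The polynomial $U$ is invariant under $e^{t\Lambda}$, and $U(0)=0$. It is coercive, because $\widehat\Phi$ is a positive definite quartic form. It takes negative values near the origin, because $P\ne0$.

By invariance, the function $H=\langle\nabla U,G\rangle$ has average $-\|\nabla U\|^2$ along the rotation. Put

$$U_1(\zeta)=\frac1{2\pi}\int_0^{2\pi}tH(e^{t\Lambda}\zeta)\,dt,\qquad U_\rho=U-\rho U_1.$$

Integration by parts gives $\langle\nabla U_1,\Lambda\zeta\rangle=H+\|\nabla U\|^2$. Using (17), $h=O(\rho^2)$ and Taylor's formula, we obtain

$$U_\rho(\zeta^+)-U_\rho(\zeta)=h\big[-\rho\|\nabla U(\zeta)\|^2+o(\rho)\big]. \tag{18}$$

*Step 4: an invariant set.* Choose the fixed closed ball $\mathbb B$ so that its interior contains $\{U\le0\}$. By Sard's theorem, $U$ has a regular value $\ell\in(\min U,0)$. By compactness, there is $\varepsilon\in(0,-\ell)$ such that $\|\nabla U\|^2\ge\varepsilon$ wherever $|U-\ell|\le\varepsilon$.

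For small $\rho$, the set

$$\mathcal T=\{\zeta\in\mathbb B:U_\rho(\zeta)<\ell\}$$

is nonempty and contained in $\{U<\ell+\varepsilon\}$. Hence it is open and bounded away from the origin.

Let $\zeta\in\mathcal T$. A step has length $O(\rho^2)$, so $\zeta^+\in\mathbb B$. If $U(\zeta)<\ell-\varepsilon$, then $U_\rho(\zeta^+)<\ell$ for small $\rho$. Otherwise, (18) gives $U_\rho(\zeta^+)\le U_\rho(\zeta)<\ell$. Thus $\zeta^+\in\mathcal T$ for every $\theta_k\in(0,2)$.

The conditions $\zeta\in\mathcal T$ and $\|x^\perp\|<\rho^2$ therefore define a bounded, open, invariant set of states. Since $\zeta$ is weakly continuous and vanishes on $Z$, no weak cluster point lies in $Z$.

Finally, suppose that $\sum_k\theta_k=\infty$, so that $\sum_kh_k=\infty$. Consider any range of indices over which the $h_k$ sum to a number in $[2\pi,2\pi+1]$. By (17) and the discrete Gronwall inequality, the iterates there follow a full orbit $e^{t\Lambda}\zeta$, with $\zeta\in\mathcal T$, up to an error $O(\rho)$. The real part of this orbit has diameter at least $2\max_j|\zeta_j|$, which is bounded below independently of $\rho$. So $\{y^k\}$ does not converge.

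(b) As before, there are $b_1,b_2$ such that $\psi_i$ is nonconstant on a line parallel to $(b_2,0)$ or to $(0,b_2)$. The DR iteration is invariant under the substitution

$$(x,a,D)\mapsto(a,x,D^{-1}),\qquad A\mapsto A^{-1},\qquad\bar A\mapsto-\bar A^{-1}(-\,\cdot),$$

which preserves subdifferentials. So we may assume the first alternative. Moving a constant vector from $A$ to $\bar A$, we may also assume that $a=0$ on the line.

Take $f,Q,q$ from Step 1, for $p=1$ and the law $\psi(\cdot,0)$. The first appended coordinate plays the role of $b_3$, and we call the other three $x'$. Let $A$ act as $N_{\{0\}}$ on $x'$ and as zero elsewhere, and denote the $x'$-component of $a$ by $u$. Put

$$\bar A=\nabla f+N_{\mathcal C},\qquad\mathcal C=\{(x,x'):x'=Qx-q\}.$$

The DR iteration then reads

$$Dd=\nabla f(\bar x)+Q^*\bar u,\qquad\bar u=u+Q\bar x-q,$$

$$x^+=x-\theta_kd,\qquad u^+=u+\theta_k(Q\bar x-q).$$

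The map $x\mapsto\nabla f(x)+Q^*(u+Qx-q)$ is monotone. So again $d=O(\rho^3)$ and $\bar u=u+O(\rho^3)$. Hence (17) holds with $h=\theta_k\rho^2$, and Steps 3 and 4 apply. □

Theorems 1(a) and 3 give the classification.

**Corollary 1.** *Let $\psi$ be a Lipschitz law depending only on $x$, and allow additional blocks with constant factors. The following are equivalent:*

(i) *on every separable system satisfying Assumption 1, and from every starting state, some choice of relaxation parameters makes Dong's method converge weakly to a point of $Z$;*

(ii) *$\psi$ is local.*

*For the DR method, the same equivalence holds for Lipschitz laws of $(x,a)$, with $\bar A$ not necessarily separable.*

## 6. Special cases

In this section, we apply the results to concrete laws.

### 6.1. Case 1: switching with the active set

In a separable system, let $A_i=N_{[0,\infty)}$ for $i\in S$. Use one positive factor when $x_i>0$ and another when $x_i=0$. This law is a step function of $s_i$.

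Theorem 1(b) applies with any fixed $\beta>\sum_i\|Q_i\|^2/(4\inf\psi_i)$. No limit is imposed on the number or frequency of switches, and (8) lowers $\theta_k$ only when a switch occurs. If the limit satisfies $s_i^*\ne0$ for all $i\in S$, then switching stops by itself. The final factors are those assigned to the active set of that solution.

### 6.2. Case 2: the curvature rule on scalar blocks

The fourth test problem of [4] has

$$A_i(x_i)=1-t/x_i,\qquad\bar A_i=N_{[1/(n(n+1)),\,1]},\qquad\sum_ii\,x_i=1,$$

with $t>0$ and $x^0=(1,\dots,1)$. It is run with $p=0$ and $\alpha_i^k=t/(x_i^k)^2$. The parameter $\beta_k$ is given by [4, (38)], which satisfies Assumption 1 when the factors stay in a compact subset of $(0,\infty)$. We show that this iteration converges, without freezing or clipping, for all sufficiently small constant $\theta$.

Fix $z^*\in Z$. Replace the law by $t/\pi(x_i)^2$, where $\pi$ is the projection onto $[\epsilon,1]$ and $0<\epsilon\le\min_ix_i^*$. Then $\mathcal E_0$ does not depend on $\epsilon$. Since $p=0$, (11) gives $E_i\ge\frac12(a_i-a_i^*)^2$. Thus $\mathcal E_k\le\mathcal E_0$ implies

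$$t/x_i^k\le t/x_i^*+\sqrt{2\mathcal E_0}.$$

Choose $\epsilon$ so small that this forces $x_i^k\ge\epsilon$. Then choose $\theta$ so small that (14) holds and $\gamma_k\le t$ for all $k$.

Since $\gamma_k\le\alpha_i^k$, (6) places $x_i^{k+1}$ between $x_i^k$ and $\bar x_i^k\le1$. So the projection never acts, and Theorem 2 applies to the original iteration. This argument does not cover the particular value $\theta=1$ used in [4].

### 6.3. Case 3: ADMM

Consider the minimization of $F(\xi)+\sum_ig_i((M\xi)_i)$, where $F$ and the $g_i$ are closed proper convex functions and $M$ is a matrix. Take $A_i=\partial g_i$ and $\bar A=(M\,\partial F^*M^T)^{-1}$. Assume that $\bar A$ is maximal monotone and $Z\ne\emptyset$.

The DR method is then the relaxed alternating direction method of multipliers (ADMM) with penalty matrix $D_k$; compare [6]. The pair $(x_i,a_i)$ consists of the slack and the multiplier of the $i$th constraint. By Theorem 1(a), each penalty may be any Lipschitz function of its own slack and multiplier with values in $[1/\kappa,\kappa]$, provided that the relaxation follows (8).

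### 6.4. Case 4: two failures

*The curvature rule can fail on a vector block.* On $\mathcal H_1=\mathbb R^3$, let $f_1$ be the closed convex function that equals $x_3^2/(2x_1)$ for $x_1>0$. Take $A_1=\partial f_1$, and use the local Lipschitz constant $\|\nabla^2f_1\|$ as the factor. On the half-plane $x_3=0$, $x_1>0$, we have $\nabla f_1=0$ and $\|\nabla^2f_1\|=1/x_1$.

Apply the construction in Theorem 3(a) with $x^*=(1,0,0)$, $b_1=(0,1,0)$ and $b_2=(1,0,0)$, starting in this half-plane. The iterates stay in it, so they are also iterates for $A_1=\partial f_1$. They stay away from the solution for all relaxation parameters.

*A local law may need a reduced relaxation parameter.* Take $\mathcal H=\mathcal G=\mathbb R$, $A=\bar A=0$, $Q=1$, $q=0$, $p=0$ and $\theta_k\equiv1$. Let $\psi(x)$ be the projection of $x$ onto $[1,9/4]$. Substitution in (3)–(6) gives the following cycle, which satisfies Assumption 1.

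| $(x^k,u^k)$ | $\beta_k$ | $\bar u^k$ | $\bar x^k$ | $\gamma_k$ | $(x^{k+1},u^{k+1})$ |
|---|---|---|---|---|---|
| $(1,-27/8)$ | $8/11$ | $-2$ | $3$ | $5/8$ | $(9/4,-3/2)$ |
| $(9/4,-3/2)$ | $12/89$ | $243/16$ | $-9/2$ | $5/12$ | $(1,-27/8)$ |

Thus (14) cannot be replaced by $\theta<2$.

## 7. Relations to other splitting methods

In this section, we compare our results with the closest work known to us.

He, Yang and Wang [8], Xu et al. [15], Lorenz and Tran-Dinh [10], and Atenas et al. [2] allow variable factors under summability conditions on their changes. Their factors may depend on any data. Theorems 1 and 2 impose no such condition, and restrict instead the data that each factor may use.

Xiao and Razaviyayn [14] allow nonsummable changes in ADMM. They assume bounded iterates and obtain a best-iterate residual bound. For local laws, we prove both boundedness and convergence of the iterates. Theorem 3 shows that, for general feedback, boundedness does not imply convergence.

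Pereira and Goulart [12] match the DR metric to the curvature of a barrier and analyze local convergence. They note that convergence under changing metrics needs further analysis. The preprint [17] proves a convergence result for per-constraint penalties in quadratic programming. It also observes numerically that such rules seem to tolerate frequent updates better than scalar rules, which is consistent with our classification.

Projective splitting [7] allows freely varying resolvent parameters in a bounded range, but projects in a fixed metric. Zhang, Gao and Udell [16] learn a preconditioner outside the resolvents, under smoothness assumptions. In Algorithm 1, the factors change both the resolvents and the geometry of the correction step.

The idea of integrating a metric to obtain a Lyapunov function is that of Bregman distances [5] and Hessian Riemannian dynamics [1,11]. Alvarez, Bolte and Brahic [1] characterize Hessian metrics by the existence of such a function. Formula (9) applies the idea on the graph of a set-valued operator, in the primal and dual variables together. Theorem 3 rules out convergence itself, rather than one kind of Lyapunov function. Its corrector $U_1$ is the standard device of first-order averaging [13].

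## 8. Conclusions

Among Lipschitz laws of the primal iterate, the local laws are exactly those that Dong's method can use on all solvable systems, without freezing and with suitable relaxation, when blocks of constant factor may also be present. The same holds for the DR method with laws of the primal–dual pair. For separable systems with a fixed dual parameter, local laws may also have jumps.

Three limitations remain. We do not cover jumps when $\bar A$ is not separable. Theorem 1 gives no rate and no positive lower bound on $\theta_k$. Theorem 3 uses a block of constant factor, so it does not treat a single varying factor shared by all variables.

## References

[1] F. Alvarez, J. Bolte, O. Brahic, Hessian Riemannian gradient flows in convex programming, SIAM J. Control Optim. 43 (2004) 477–501.

[2] F. Atenas, H.H. Bauschke, M.N. Dao, M.K. Tam, Relocated fixed-point iterations with applications to variable stepsize resolvent splitting, arXiv:2507.07428.

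[3] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, second ed., Springer, 2017.

[4] Y.D. Dong, A new splitting method for systems of monotone inclusions in Hilbert spaces, Math. Comput. Simulation 203 (2023) 518–537.

[5] J. Eckstein, Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming, Math. Oper. Res. 18 (1993) 202–226.

[6] J. Eckstein, D.P. Bertsekas, On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators, Math. Program. 55 (1992) 293–318.

[7] J. Eckstein, B.F. Svaiter, A family of projective splitting methods for the sum of two maximal monotone operators, Math. Program. 111 (2008) 173–199.

[8] B.S. He, H. Yang, S.L. Wang, Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities, J. Optim. Theory Appl. 106 (2000) 337–356.

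[9] P.L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, SIAM J. Numer. Anal. 16 (1979) 964–979.

[10] D.A. Lorenz, Q. Tran-Dinh, Non-stationary Douglas–Rachford and alternating direction method of multipliers: adaptive step-sizes and convergence, Comput. Optim. Appl. 74 (2019) 67–92.

[11] P. Mertikopoulos, W.H. Sandholm, Riemannian game dynamics, J. Econom. Theory 177 (2018) 315–364.

[12] G.B. Pereira, P.J. Goulart, A unified view of operator splitting and interior-point methods, arXiv:2611.31084.

[13] J.A. Sanders, F. Verhulst, J. Murdock, Averaging Methods in Nonlinear Dynamical Systems, second ed., Springer, 2007.

[14] S.Y. Xiao, M. Razaviyayn, Online penalty parameter adaptation for ADMM: from convex theory to nonconvex AI workloads, arXiv:2612.08436.

[15] Z. Xu, G. Taylor, H. Li, M. Figueiredo, X. Yuan, T. Goldstein, Adaptive consensus ADMM for distributed optimization, arXiv:1706.02869.

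[16] W. Zhang, W. Gao, M. Udell, Operator splitting methods with online scaling, arXiv:2609.10732.

[17] Accelerating convergence of ADMM for quadratic programming through per-constraint penalty adaptation, preprint, arXiv:2612.18827.
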